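\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\dist}{\mathrm{dist}}
\numberwithin{equation}{section}

\begin{document}

\title{The Memory Needed to Track the Mean\\ of a Piecewise Stationary Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory is needed to track the mean of a piecewise stationary sequence of independent bounded random variables. A tracker must be within~$\epsilon$ of the mean~$n$ samples after each transition and must remain there until the next one. We first show that if the transition times are known then, up to logarithmic factors,~$1/\epsilon$ memory states are necessary and sufficient for every~$n\geq\epsilon^{-2}.$ We then prove that for unknown transition times the answer is~$\max\{1/\epsilon,\,1/(n\epsilon^4)\}.$ Thus at the fastest settling time, not knowing the transitions doubles the number of bits, and the penalty disappears only at~$n=\epsilon^{-3}.$ Finally we let the means drift arbitrarily. For every~$\eta>0,$ we show that~$(1+\eta)\log_2 t+O(1)$ bits suffice to match the error bound of the best sliding window at each of~$t$ times, up to a constant factor. The leading coefficient~$1$ cannot be lowered.

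\vspace{0.1in}\noindent\textbf{Key words:} Piecewise stationary sequence, mean tracking, finite memory, coin problem, adaptive window.

\vspace{0.1in}\noindent\textbf{AMS 2000 Subject Classification:} Primary: 60C05, 62L12, 68Q17.
\end{abstract}

\section{Introduction}\label{intro}

Estimating the current mean of a changing sequence is a basic step in sequential learning, for example in bandit problems with nonstationary rewards (Besbes et al.\ 2014, Auer et al.\ 2019). When the time of the last change is unknown, the usual remedy is to compare averages over windows of many lengths, in the manner of Lepski (1990). We refer to Bifet and Gavald\`a (2007), Mazzetto and Upfal (2023) and Gafni et al.\ (2026) for schemes of this kind. Even with the exponential histograms of Datar et al.\ (2002), such a scheme keeps order~$\log t$ partial sums over~$t$ rounds, which takes order~$(\log t)^2$ bits.

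Recently, Ganesan (2024) showed that one weighted running average, tuned to a known lower bound on the epoch lengths, approaches the mean soon after every transition and then \emph{stays} close to it. That result does not identify the best accuracy. It also leaves open how small the memory can be, since one real number can hold any number of bits.

For a stationary coin, memory has long been measured by the number of states of a machine. See Cover (1969), Leighton and Rivest (1986), the survey by Berg et al.\ (2024) and, for recent work on streaming mean estimation, Wu et al.\ (2026). Closest to our work is the \emph{coin problem} of distinguishing the means~$\frac12\pm\epsilon$ in~$n$ tosses (Brody and Verbin 2010, Braverman, Garg and Woodruff 2020). Braverman, Garg and Zamir (2021) proved that for~$\epsilon=n^{-a},$ order~$\log n$ states suffice if~$a<\frac13,$ while polynomially many are needed if~$a>\frac13.$ This fixes the number of bits up to a constant factor.

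In this paper we find the memory needed for tracking, including the leading constant in the number of bits. The requirement of staying close to the mean turns out to decide the answer. A tracker that knows the transition times can use the same memory first to count and then to hold its estimate. A tracker that does not know them must do both at once, and the two state counts multiply. To prove this we need the coin problem in a sharper form, namely that the least number of states is~$\max\{1,1/(n\epsilon^3)\}$ up to logarithmic factors. We prove both directions from scratch. The exponent~$3,$ and the idea of running a recursion without storing its stack, are due to Braverman, Garg and Zamir (2021).

The rest of the paper is arranged as follows. In Section~\ref{sec_model} we define finite memory trackers, settle the case of known transition times and state our main results, Theorems~\ref{thm_main} and~\ref{thm_adapt}, for the unknown case. We prove them in Sections~\ref{sec_pf1} and~\ref{sec_pf2}, respectively.

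\section{Tracking with Finite Memory}\label{sec_model}

Let~$t\geq2$ and let~$X_1,\ldots,X_t$ be independent random variables with values in~$[0,1]$ and means~$\mu_j:=\mathbb{E}X_j.$ The sequence is \emph{piecewise stationary} if there are deterministic transition times~$1=s_1<\cdots<s_M=t+1$ such that~$\mu_j=m(k)$ throughout the epoch~$s_k\leq j<s_{k+1}.$ The \emph{age} of a time~$j$ in this epoch is~$j-s_k+1.$

A \emph{tracker with~$S$ states} is a sequence~$V_0,V_1,\ldots,V_t$ in~$\{1,\ldots,S\}$ together with estimates~$Y_j=g_j(V_j).$ Here~$V_0$ is independent of the data, and~$V_j$ is drawn, using fresh randomness, from a law that depends only on~$(j,V_{j-1},X_j).$ The tracker therefore carries~$\log_2S$ bits from one sample to the next. Its rules may depend on the sample number~$j,$ as they do in the coin problem and in the recursion of Ganesan (2024). We call~$j$ the \emph{clock}; storing it would cost a further~$\lceil\log_2t\rceil$ bits.

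Throughout, we fix a failure probability~$0<\delta\leq\frac13$ and set
\[
L:=\log(t/\delta)>\tfrac53\qquad\text{and}\qquad\Lambda:=\lceil4L\rceil.
\]
The letters~$c$ and~$C$ denote positive absolute constants that may change from line to line. For an integer~$n\geq1,$ an \emph{$(\epsilon,n)$-tracker} is one that satisfies
\begin{equation}\label{track_def}
\mathbb{P}\left(|Y_j-\mu_j|\leq\epsilon\text{ for every }j\text{ of age at least }n\right)\geq1-\delta
\end{equation}
for every piecewise stationary sequence. Let~$S_{un}(\epsilon,n)$ be the least number of states of such a tracker. Let~$S_{kn}(\epsilon,n)$ be the least number when the rules may also depend on~$\{s_k\}.$

Our upper bounds use the following form of the Azuma--Hoeffding inequality.

\begin{Lemma}\label{lem_dev}
Let~$\{H_i\}$ be a finite martingale with~$H_0=0.$ Suppose that the~$i^{th}$ increment lies in an interval of length~$\ell_i$ that is determined by the past, and that~$\sum_i\ell_i^2\leq v$ always. Then for~$x>0,$
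\[
\mathbb{P}\left(\max_i|H_i|\geq x\right)\leq2\exp\left(-\frac{2x^2}{v}\right).
\]
\end{Lemma}
This follows from the maximal inequality, since~$\exp(\theta H_i-\theta^2\sum_{i'\leq i}\ell_{i'}^2/8)$ is a supermartingale for each real~$\theta$ by the lemma of Hoeffding (1963).

Suppose first that the transition times are known. Accuracy~$\epsilon$ calls for about~$\epsilon^{-2}$ samples, and the sum of that many bits takes about~$\epsilon^{-2}$ values. The square root of this number of states is enough.

\begin{Proposition}\label{prop_known}
If~$0<\epsilon\leq\frac1{12}$ and~$CL\epsilon^{-2}\leq n\leq t,$ then
\[
\frac1{3\epsilon}\leq S_{kn}(\epsilon,n)\leq\frac{CL}{\epsilon}.
\]
\end{Proposition}

\noindent\emph{Proof}: The constant sequences with values~$0,3\epsilon,6\epsilon,\ldots$ in~$[0,1]$ require different estimates at time~$t.$ This gives the lower bound.

For the upper bound we find the binary digits of the mean starting from the \emph{least} significant one, an order borrowed from phase estimation (Kitaev 1995). Replace each~$X_j$ by a random bit with conditional mean~$X_j.$ Put~$P_k:=2^{1-k}$ and let~$h$ be the least integer with~$P_h\leq\epsilon,$ so that~$2^h<4/\epsilon.$

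At the start of an epoch with mean~$m,$ run the stages~$k=h-1,h-2,\ldots,0$ in this order. Stage~$k$ reads~$N_k:=32\Lambda4^k$ new bits and adds them modulo the integer~$N_kP_k=64\Lambda2^k.$ This reveals their average~$\theta_k$ modulo~$P_k.$ By Lemma~\ref{lem_dev},
\begin{equation}\label{stage_est}
|\theta_k-m|\leq\frac{P_k}{16}=\frac{P_{k+1}}8
\end{equation}
except with probability~$2e^{-\Lambda}.$ At most~$t$ stages are completed in all the epochs together, so with probability at least~$1-\delta$ they all satisfy~(\ref{stage_est}).

Write~$\|x\|_k:=\dist(x,P_k\mathbb{Z})$ and set~$y_h:=0.$ At the end of stage~$k,$ let~$y_k$ be whichever of~$y_{k+1}$ and~$y_{k+1}+P_{k+1}$ is nearer to~$\theta_k$ in~$\|\cdot\|_k.$ We claim that
\begin{equation}\label{digit_est}
\|y_k-m\|_k\leq\tfrac58P_h\quad\text{for all }k\leq h-1.
\end{equation}
The two candidates are opposite points on a circle of length~$2P_{k+1}.$ For~$k=h-1$ the nearer one is thus within~$P_h/2$ of~$\theta_k,$ and~(\ref{stage_est}) gives the claim. For~$k\leq h-2,$ induction shows that one candidate~$y$ has~$\|y-m\|_k\leq\frac58P_h\leq\frac5{16}P_{k+1}.$ Then~$\|y-\theta_k\|_k\leq\frac7{16}P_{k+1},$ so this candidate is selected.

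By~(\ref{digit_est}), the representative of~$y_0$ modulo~$2$ in~$[-\frac12,\frac32)$ is within~$\epsilon$ of~$m.$ We output it until the next transition. The stages read at most~$11\Lambda4^h\leq n$ samples. During stage~$k$ the number~$y_{k+1}$ has~$2^{h-k-1}$ possible values and the counter has~$64\Lambda2^k,$ so~$32\Lambda2^h\leq CL/\epsilon$ states suffice.\qed

While it is counting, this procedure has no usable estimate. If the transition times are unknown then~(\ref{track_def}) forbids such a pause, because there may have been no transition. Our main result gives the resulting cost.

\begin{Theorem}\label{thm_main}
If~$0<\epsilon\leq\frac1{12}$ and~$CL^2\epsilon^{-2}\leq n\leq t/2,$ then
\begin{equation}\label{main_est}
c\,\max\left\{\frac1\epsilon,\frac1{n\epsilon^4}\right\}\leq S_{un}(\epsilon,n)\leq CL^7\max\left\{\frac1\epsilon,\frac1{n\epsilon^4}\right\}.
\end{equation}
The lower bound holds even for Bernoulli sequences with at most one change of mean.
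\end{Theorem}

In words, and ignoring powers of~$L,$ the product of the number of states and the settling time is~$\epsilon^{-4}$ throughout the range~$\epsilon^{-2}\leq n\leq\epsilon^{-3}.$ At the left end~$S_{un}$ is the square of~$S_{kn},$ and from the right end onwards the two agree.

It matters that~(\ref{track_def}) concerns all times at once. Let~$n_0$ be the duration of the procedure in Proposition~\ref{prop_known}. Choose~$u$ uniformly from~$\{0,\ldots,9\}$ and start the procedure at each time~$(10i+u)n_0+1.$ This uses~$CL/\epsilon$ states and no knowledge of~$\{s_k\},$ yet at any \emph{fixed} time of age at least~$10n_0$ it is accurate with probability at least~$\frac9{10}-\delta.$

We next consider the sampled setting of Ganesan (2024). Fix~$0<\beta<\gamma<\gamma_0<1$ and~$0<\mu_0\leq\frac14.$ Every epoch has length at least~$t^{\gamma_0}$ and mean at least~$\mu_0.$ The variable~$X_j$ is observed with probability~$j^{-\beta},$ independently of everything else, and the clock counts observed samples. With probability at least~$\frac23,$ the estimate must be within~$m(k)t^{-b}$ of~$m(k)$ at all sampling times in~$[s_k+t^\gamma,s_{k+1}),$ for all~$k.$ Knowing the transition times here means knowing which samples begin a new epoch.

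\begin{Corollary}\label{cor_samp}
Let~$\nu:=\gamma-\beta$ and~$0<b<\nu/2.$ As~$t\to\infty,$ the least number of states in the sampled setting is
\[
t^{b+o(1)}\ \text{ for known transition times,}\qquad t^{\max\{b,\,4b-\nu\}+o(1)}\ \text{ for unknown ones.}
\]
In the unknown case, no number of states suffices for~$b>\nu/2$ and~$t$ large.
\end{Corollary}

So far the tracker has been tuned to one settling time. Our second result treats all settling times together and makes no assumption on the means. For~$1\leq n\leq j$ let
\[
D_j(n):=\max_{j-n<i\leq j}|\mu_i-\mu_j|
\]
be the drift over the last~$n$ times. It vanishes if~$n$ is at most the age of~$j.$ By Lemma~\ref{lem_dev} and the union bound, with probability at least~$1-\delta$ the average of the last~$n$ samples has error at most~$D_j(n)+C\sqrt{L/n}$ for all~$j$ and~$n.$ The best~$n$ in this bound depends on~$j$ and on the unknown means.

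\begin{Theorem}\label{thm_adapt}
$(a)$ For each integer~$q\geq1$ there is a tracker with at most~$Ct^{1+2/q}$ states such that, for arbitrary means, with probability at least~$1-\delta,$
\begin{equation}\label{oracle}
|Y_j-\mu_j|\leq\min_{1\leq n\leq j}\left(D_j(n)+C4^q\sqrt{\frac Ln}\right)\quad\text{for all }j\leq t.
\end{equation}
Conversely, let~$\rho\geq1.$ Suppose that on every piecewise stationary sequence, with probability at least~$\frac23,$ a tracker has error at most~$\rho/\sqrt n$ at all times of age~$n,$ for all~$n.$ Then it has at least~$ct/\rho^4$ states.

\noindent$(b)$ Let~$t^{-1/2}\leq\epsilon\leq1$ and~$S\geq1/\epsilon,$ and put
\[
\varphi(n):=\max\left\{\epsilon,\ \frac1{\sqrt n},\ \frac1{(nS\epsilon)^{1/3}}\right\},\qquad K:=\exp\left(C\sqrt{L\log L}\right).
\]
There is a tracker with at most~$KS$ states such that, for arbitrary means, with probability at least~$1-\delta,$
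\begin{equation}\label{profile}
|Y_j-\mu_j|\leq\min_{1\leq n\leq j}\left(D_j(n)+K\varphi(n)\right)\quad\text{for all }j\leq t.
\end{equation}
Conversely, if an~$(\epsilon,\lfloor t/2\rfloor)$-tracker with~$S$ states is also an~$(\epsilon',n)$-tracker, where~$\epsilon\leq\epsilon'\leq\frac1{12}$ and~$n\leq t/2,$ then~$\epsilon'\geq c\varphi(n).$
\end{Theorem}

Take~$\delta=1/t$ with~$t$ large, so that~$K=t^{o(1)}.$ Part~$(a)$ says that competing with every window length takes~$\log_2t$ bits to leading order, which is the size of one counter. Part~$(b)$ covers all smaller memories: for a given number of states and a given final accuracy,~$\varphi$ is the best error curve up to factors~$t^{o(1)}.$ We have not determined the exact logarithmic factors in either theorem.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_pf1}

The proof has five steps. In the first we bound the sensitivity of a small machine to the bias of a coin. In the second we deduce the lower bound by finding many disjoint such machines inside a tracker. The third and fourth steps construct tests that compare the mean with the current estimate, and the fifth assembles these tests into a tracker.

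\medskip\noindent\emph{Step 1}: Consider a machine of the kind defined in Section~\ref{sec_model} that reads~$n$ independent Bernoulli$(p)$ bits and accepts or rejects according to its final state. The law of its initial state does not depend on~$p.$ Suppose that, apart from one absorbing state, it has~$w_i$ possible states after~$i$ bits, and put~$N:=w_0+\cdots+w_{n-1}.$

\begin{Lemma}\label{lem_coin}
The acceptance probability~$F(p)$ satisfies~$|F'(p)|\leq2\min\{N^{1/3},n^{1/2}\}$ for all~$\frac14\leq p\leq\frac34.$
\end{Lemma}

\noindent\emph{Proof}: Fix~$p.$ For~$0\leq i<n$ let~$\pi_i(v):=\mathbb{P}(V_i=v).$ Let~$u_i(v,x)$ be the acceptance probability when~$V_i=v$ and~$X_{i+1}=x,$ and put~$\Delta_i(v):=u_i(v,1)-u_i(v,0).$ This vanishes at the absorbing state, and the sums below run over the remaining~$N$ pairs~$(i,v).$ Giving each bit its own parameter and using the chain rule, we get
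\begin{equation}\label{deriv}
F'(p)=\sum\pi_i(v)\Delta_i(v).
\end{equation}

Reveal~$V_0,X_1,V_1,\ldots,X_n,V_n$ one at a time and let~$U$ be the martingale of conditional acceptance probabilities. Its final value~$U_{fin}$ is~$0$ or~$1.$ When~$V_i$ has just been revealed,~$U$ is a function of~$(i,V_i),$ and its next increment is~$\Delta_i(V_i)(X_{i+1}-p).$ Since martingale increments are orthogonal,
\begin{equation}\label{energy}
p(1-p)\sum\pi_i(v)\Delta_i(v)^2\leq\mathrm{Var}(U_{fin})\leq\tfrac14.
\end{equation}

Now run an independent copy~$(V',X',U')$ of the whole experiment alongside the first. Then~$|U-U'|$ is a submartingale. If~$V_i=V_i'=v,$ then~$U=U'$ at that moment, so the next increment of~$|U-U'|$ has conditional mean
\[
|\Delta_i(v)|\cdot\mathbb{E}|X_{i+1}-X'_{i+1}|=2p(1-p)|\Delta_i(v)|.
\]
This event has probability~$\pi_i(v)^2,$ and all other conditional mean increments are nonnegative. Hence
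\begin{equation}\label{collision}
2p(1-p)\sum\pi_i(v)^2|\Delta_i(v)|\leq\mathbb{E}|U_{fin}-U'_{fin}|\leq\tfrac12.
\end{equation}

As~$p(1-p)\geq\frac3{16},$ the sums in~(\ref{energy}) and~(\ref{collision}) are both at most~$\frac43.$ H\"older's inequality now gives
\[
\sum\pi|\Delta|=\sum\left(\pi\Delta^2\right)^{1/3}\left(\pi^2|\Delta|\right)^{1/3}\cdot1\leq\left(\tfrac43\right)^{2/3}N^{1/3}.
\]
Since~$\sum\pi\leq n,$ the Cauchy--Schwarz inequality also gives~$\sum\pi|\Delta|\leq(4n/3)^{1/2}.$ The lemma follows from~(\ref{deriv}).\qed

\noindent\emph{Step 2}: Take any tracker with~$S$ states, numbers~$0<\epsilon\leq\epsilon'\leq\frac1{12}$ and integers~$s,n\geq1$ with~$s+n\leq t.$ Let~$R:=\lceil1/(12\epsilon)\rceil$ and~$p_i:=\frac14+3\epsilon i$ for~$0\leq i<R,$ so that~$\frac14\leq p_i<p_i+3\epsilon'\leq\frac34.$ For each~$i$ we consider two Bernoulli sequences. The first has mean~$p_i$ throughout, and for it we set
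\[
\alpha_i:=\mathbb{P}\left(|Y_j-p_i|\leq\epsilon\text{ for all }s\leq j\leq s+n\right).
\]
The second has mean~$p_i$ up to time~$s$ and mean~$p_i+3\epsilon'$ afterwards, and for it we set
\[
\alpha_i':=\mathbb{P}\left(|Y_{s+n}-p_i-3\epsilon'|\leq\epsilon'\right).
\]

Let~${\cal A}_{i,j}:=\{v:|g_j(v)-p_i|\leq\epsilon\}.$ For fixed~$j$ these sets are disjoint. In particular at most~$S$ of the sets~${\cal A}_{i,s}$ are nonempty, and so
\begin{equation}\label{low_one}
\frac1R\sum_i\alpha_i\leq\frac SR.
\end{equation}

For each~$i$ define a machine on~$n$ bits as follows. It starts from the law of~$V_s$ under mean~$p_i$ and follows the rules of the tracker at times~$s+1,\ldots,s+n.$ If at some time~$s\leq j\leq s+n$ its state would lie outside~${\cal A}_{i,j},$ it enters an absorbing state and rejects. Otherwise it accepts. Lemma~\ref{lem_coin} applies with
\[
N_i:=\sum_{j=s}^{s+n-1}\#{\cal A}_{i,j},\qquad\text{and disjointness gives}\qquad\sum_iN_i\leq nS.
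\]
The acceptance probability~$F_i$ has~$F_i(p_i)=\alpha_i.$ No number is within~$\epsilon$ of~$p_i$ and within~$\epsilon'$ of~$p_i+3\epsilon',$ so~$F_i(p_i+3\epsilon')\leq1-\alpha_i'.$ The mean value theorem therefore gives~$\alpha_i+\alpha_i'-1\leq6\epsilon'\min\{N_i^{1/3},n^{1/2}\}.$ Averaging over~$i$ and using the concavity of the cube root, we obtain
\begin{equation}\label{low_two}
\frac1R\sum_i(\alpha_i+\alpha_i'-1)\leq6\epsilon'\min\left\{(12nS\epsilon)^{1/3},\ n^{1/2}\right\}.
\end{equation}

For an~$(\epsilon,n)$-tracker with~$n\leq t/2,$ take~$s=\lfloor t/2\rfloor$ and~$\epsilon'=\epsilon.$ Then~$\alpha_i,\alpha_i'\geq\frac23$ for all~$i.$ Thus~(\ref{low_one}) gives~$S\geq c/\epsilon$ and~(\ref{low_two}) gives~$S\geq c/(n\epsilon^4).$ This is the lower bound in~(\ref{main_est}).

\medskip\noindent\emph{Step 3}: All our trackers store their current estimate~$Y_{j-1}\in[0,1].$ On reading~$X_j$ they draw~$\xi_j\in\{-1,0,1\}$ with conditional mean~$X_j-Y_{j-1},$ and they make no other use of~$X_j.$ The variables
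\begin{equation}\label{mart_diff}
\xi_j-(\mu_j-Y_{j-1})
\end{equation}
are martingale differences, each confined to an interval of length~$2.$ The state counts in the next two lemmas refer to registers kept in addition to~$Y_{j-1}.$ The counts of different registers multiply.

A \emph{comparison at resolution~$d$} on a block~$B$ of consecutive times ends with a verdict in~$\{-1,0,1\}.$ Let~$\mu^-$ and~$\mu^+$ be the least and the greatest mean in~$B.$ If~$Y_{j-1}$ has the same value~$y$ for all~$j\in B,$ we call the comparison \emph{correct} when
\begin{equation}\label{correct}
\begin{aligned}
\text{verdict }1&\ \Longrightarrow\ \mu^+\geq y+d,\\
\text{verdict }{-1}&\ \Longrightarrow\ \mu^-\leq y-d,\\
\text{verdict }0&\ \Longrightarrow\ \dist(y,[\mu^-,\mu^+])\leq4d.
\end{aligned}
\end{equation}
If~$Y_{j-1}$ varies over~$B,$ every verdict counts as correct. We only use verdicts of blocks that end by time~$t.$

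Fix an integer~$r\geq0$ and call a block of~$4^r$ times a \emph{packet}. We first show that one counter can serve many block lengths, at a cost of three bits for each. Rounded partial sums were used earlier for sliding windows by Ben Basat et al.\ (2016).

\begin{Lemma}\label{lem_direct}
Let~$\lambda\geq3\sqrt L$ be an integer and let~${\cal K}\subseteq\{0,\ldots,r\}$ contain~$r.$ For each~$k\in{\cal K},$ cut a packet into consecutive blocks of length~$4^k.$ With~$6\lambda2^r8^{\#{\cal K}}$ states, one can perform a comparison at resolution~$\lambda2^{-k}$ on each of these blocks, for all~$k\in{\cal K}$ simultaneously. Each comparison is incorrect with probability at most~$2(\delta/t)^4.$ If the verdict for the whole packet is~$0,$ then the sum of the~$\xi_j$ over the packet is known exactly at its end.
\end{Lemma}

\noindent\emph{Proof}: Let~$W$ be the sum of the~$\xi_j$ since the start of the packet and let~$u_k:=\lambda2^k.$ At the start of a block of length~$4^k,$ set~$b_k:=u_k\lfloor W/u_k\rfloor,$ so that~$0\leq W-b_k<u_k.$ Wait until~$W-b_k$ first equals~$3u_k$ or~$-2u_k,$ and record the verdict~$1$ or~$-1,$ respectively. If neither happens in the block, the verdict is~$0.$

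We store~$W$ modulo~$6u_r$ and, for each~$k,$ either~$b_k/u_k$ modulo~$6$ or the nonzero verdict already reached. Since~$u_k$ divides~$u_r,$ we can compute the residue of each new~$b_k/u_k,$ and we know~$W-b_k$ modulo~$6u_k.$ Until a verdict is reached,~$W-b_k$ stays in~$[-2u_k,3u_k]$ and so is known exactly. This proves the state count. It also proves the last assertion, because~$b_r=0.$

By Lemma~\ref{lem_dev}, except with probability~$2e^{-\lambda^2/2}\leq2(\delta/t)^4,$ the sum of~(\ref{mart_diff}) over each initial part of the block has absolute value below~$u_k.$ Assume this, and let~$Y_{j-1}=y$ on the block. Verdict~$1$ means that~$W$ has risen by more than~$2u_k.$ Then at most~$4^k$ terms~$\mu_j-y$ have sum exceeding~$u_k,$ so one of them is at least~$\lambda2^{-k}.$ Verdict~$-1$ means that~$W$ has fallen by at least~$2u_k,$ and the same argument applies. Verdict~$0$ means that~$W$ has changed by less than~$3u_k$ over the block, so the average of the~$\mu_j$ is within~$4\lambda2^{-k}$ of~$y.$\qed

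\noindent\emph{Step 4}: In Lemma~\ref{lem_direct}, halving the resolution multiplies the time by~$4$ and the number of states by~$2.$ We now show that one may instead multiply the time by~$8$ and leave the number of states almost unchanged. The clock scans the possible leading digits of the counter, and the machine reads data only while the clock shows the right digits. It then need not store them.

\begin{Lemma}\label{lem_scan}
Let~$0\leq r\leq h$ with~$4^h\leq t.$ Cut a block of~$8^h/2^r$ times into~$8^{h-r}$ packets, each processed as in Lemma~\ref{lem_direct} with~$\lambda=\Lambda.$ With one more register of~$CL^3$ states, one can perform a comparison at resolution~$\Lambda2^{-h}$ on the block. It is incorrect with probability at most~$6\delta^4/t^3.$
\end{Lemma}

\noindent\emph{Proof}: We maintain an integer~$z.$ To \emph{round~$z$ at level~$k$} is to replace it at random by one of the neighbouring multiples of~$2^k,$ in such a way that its mean is preserved. For~$r\leq k\leq h$ put~$a_k:=1+4\Lambda(h-k).$ A \emph{run of level~$k$} lasts~$8^{k-r}$ packets. It has a \emph{window}~$I,$ which is a half-open interval of length~$a_k2^k,$ and it starts with~$z\in I\cap2^k\mathbb{Z}.$ Runs are defined recursively.

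A run of level~$r$ reads one packet. If the verdict for the packet is nonzero, we halt with that verdict. Otherwise we add the packet sum to~$z$ and round at level~$r.$

For a run of level~$k>r,$ extend~$I$ by~$2\Lambda2^k$ at each end to obtain~$I^+.$ The left and right halves of~$I^+$ have length~$a_{k-1}2^{k-1}.$ The run consists of four rounds. Each round consists of a left slot followed by a right slot, each lasting~$8^{k-1-r}$ packets. At the start of a round,~$z$ lies in one half of~$I^+.$ In the slot of the same name we perform a run of level~$k-1$ with that half as its window, and in the other slot we ignore the data. If this inner run ends with~$z$ to the right or to the left of~$I^+,$ we halt with verdict~$1$ or~$-1,$ respectively. After the fourth round we round~$z$ at level~$k.$

The comparison is a run of level~$h$ with window~$[0,2^h),$ started at~$z=0.$ A halt stops all runs, and its verdict is kept until the end of the block. If there is no halt, the verdict is~$0.$

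We first count states. The clock determines the current round and slot at every level, and hence the windows of all runs in progress. We store only the level~$k$ of the innermost run in progress and the value of~$z.$ Every run of higher level is then in the active slot of its current round, so this information determines how to continue. If~$k=r,$ then~$z\in I\cap2^r\mathbb{Z}$ has~$a_r$ possible values. If~$k>r,$ the run is ignoring a slot and~$z\in I^+\cap2^{k-1}\mathbb{Z}$ has~$2a_{k-1}$ possible values. Including the two halted states and using~$h\leq L,$ the total is at most
\[
2+2(h+1)(1+4\Lambda h)\leq CL^3.
\]

We next check correctness. The change in~$z$ since the start of a run of level~$k$ is the sum of~$\mu_j-Y_{j-1}$ over the samples added to~$z,$ plus a martingale. This martingale has at most~$4^k$ increments of the form~(\ref{mart_diff}). For each~$r\leq i\leq k,$ it also has at most~$4^{k-i}$ rounding errors, each confined to an interval of length~$2^i.$ Whether a packet is read is decided before it begins. So Lemma~\ref{lem_dev} applies with~$v=(k+5)4^k,$ and the martingale stays below~$\Lambda2^k$ in absolute value except with probability
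\[
2\exp\left(-\frac{2\Lambda^2}{k+5}\right)\leq2\exp\left(-\frac{32L^2}{L+5}\right)\leq2(\delta/t)^4.
\]
The block has at most~$t$ packets and at most~$2t$ possible runs. Hence, except with probability~$6\delta^4/t^3,$ all packet comparisons are correct and all runs obey this bound. Assume this, and let~$Y_{j-1}=y$ on the block.

A halt caused by a packet satisfies~(\ref{correct}), since~$\Lambda2^{-r}\geq\Lambda2^{-h}.$ If a run of level~$k>r$ causes a halt with verdict~$1,$ then~$z$ has risen by at least~$2\Lambda2^k$ during that run. At most~$4^k$ samples were added, so one of them has~$\mu_j-y\geq\Lambda2^{-k}\geq\Lambda2^{-h}.$ Verdict~$-1$ is symmetric. Finally suppose that there is no halt. If~$h=r,$ Lemma~\ref{lem_direct} gives the claim. If~$h>r,$ exactly~$4^h$ samples were added and~$|z|\leq(2\Lambda+1)2^h\leq3\Lambda2^h$ before the last rounding. The average of their means is therefore within~$4\Lambda2^{-h}$ of~$y.$\qed

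\noindent\emph{Step 5}: Put~$d_k:=\Lambda2^{-k}$ and let~$h$ be the least integer with~$4d_h\leq\epsilon.$ Then~$2^h<8\Lambda/\epsilon,$ and the hypothesis on~$n$ gives~$11\cdot4^h\leq n.$ Let~$r$ be the least integer in~$\{0,\ldots,h\}$ with~$11\cdot8^h/2^r\leq n.$ By minimality,
\begin{equation}\label{r_est}
2^r\leq\max\left\{1,\frac{22\cdot8^h}{n}\right\}\leq CL^3\max\left\{1,\frac1{n\epsilon^3}\right\}.
\end{equation}
For~$0\leq k\leq h,$ Lemma~\ref{lem_scan} with packets of length~$4^{\min\{r,k\}}$ provides a comparison at resolution~$d_k$ of duration
\begin{equation}\label{tau_def}
\tau_k:=\max\{4^k,\ 8^k/2^r\}.
\end{equation}
Note that~$\tau_k\geq4\tau_{k-1}.$

The tracker starts from~$Y_0=0$ and repeats the following \emph{cycle}. For~$k=0,1,\ldots,h$ in turn, it performs four successive comparisons at resolution~$d_k.$ After each of them it adds~$d_k$ times the verdict to its estimate, unless the result would leave~$[0,1].$ At most~$t$ comparisons are completed, so with probability at least~$1-\delta$ they are all correct. We assume this from now on. By~(\ref{correct}), no move is then suppressed.

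Consider a comparison that lies inside one epoch. By~(\ref{correct}), a nonzero verdict moves the estimate towards the mean without passing it, and the verdict is nonzero whenever the error exceeds~$4d_k.$ Four such comparisons therefore reduce an error of at most~$8d_k$ to at most~$4d_k=8d_{k+1}.$ Since~$8d_0\geq1,$ one complete cycle inside an epoch brings the error down to at most~$4d_h\leq\epsilon.$ The error does not increase again in that epoch. A cycle lasts at most~$\frac{16}3\tau_h,$ so any~$11\tau_h\leq n$ consecutive times contain a complete cycle. This proves~(\ref{track_def}).

The estimate lies in~$d_h\mathbb{Z}\cap[0,1]$ and so takes at most~$C/\epsilon$ values. Only one comparison is in progress at a time, and it uses at most~$48\Lambda2^r\cdot CL^3$ states. Together with~(\ref{r_est}), this gives the upper bound in~(\ref{main_est}).\qed

\noindent\emph{Proof of Corollary~\ref{cor_samp}}: By the Chernoff bound and the union bound, with probability~$1-o(1)$ every interval~$[s_k,s_k+t^\gamma)$ that begins an epoch contains at least~$n:=\lfloor t^\nu/2\rfloor$ sampling times. Given the sampling times, the observed sequence is piecewise stationary and has length at most~$t.$ Proposition~\ref{prop_known} and Theorem~\ref{thm_main}, with~$\epsilon=\mu_0t^{-b}$ and~$\delta=1/t,$ give the upper bounds. Their hypotheses hold for large~$t$ because~$2b<\nu.$

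For the lower bounds use the sequences of Step~2 with~$\epsilon=\epsilon'=t^{-b},$ placing the transition, if any, at time~$\lceil t/2\rceil.$ Let~$s$ be the number of samples taken before that time. Let~$s+n$ be the number of the first sample taken at or after time~$\lceil t/2\rceil+t^\gamma.$ With probability~$1-o(1),$ this sample exists,~$n\leq3t^\nu,$ and sample~$s$ is taken after time~$1+t^\gamma.$ Apply~(\ref{low_one}) and~(\ref{low_two}) conditionally on such sampling times and then average. We get
\[
\tfrac23-o(1)\leq12S\epsilon\qquad\text{and}\qquad\tfrac13-o(1)\leq6\epsilon\min\left\{(36t^\nu S\epsilon)^{1/3},\ (3t^\nu)^{1/2}\right\}.
\]
The first inequality uses only sequences without a transition, so it gives~$S\geq ct^b$ in both cases. The second gives~$S\geq ct^{4b-\nu}$ and~$b\leq\nu/2$ in the unknown case.\qed

\section{Proof of Theorem~\ref{thm_adapt}}\label{sec_pf2}

Both converse statements follow from~(\ref{low_two}) with~$s=\lfloor t/2\rfloor,$ whose left side is then at least~$\frac13.$ For~$(b)$ this gives~$\epsilon'\geq c(nS\epsilon)^{-1/3}$ and~$\epsilon'\geq cn^{-1/2},$ while~$\epsilon'\geq\epsilon$ by assumption. For~$(a)$ take~$n=s$ and~$\epsilon=\epsilon'=\rho/\sqrt s.$ If~$\epsilon\leq\frac1{12}$ we get~$S\geq c/(s\epsilon^4)\geq ct/\rho^4.$ Otherwise~$t/\rho^4\leq C$ and there is nothing to prove.

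We prove the upper bounds in three steps. We first build a tracker that runs comparisons at many resolutions in parallel, then bound its error, and finally choose its parameters.

\medskip\noindent\emph{Step 1}: Let~$0\leq r\leq h$ be multiples of an integer~$q\geq1,$ with~$4^h\leq t.$ Let~$\lambda\geq3\sqrt L$ be an integer, equal to~$\Lambda$ if~$r<h.$ Put~$Q:=2^q$ and~$d_k:=\lambda2^{-k},$ and define~$\tau_k$ by~(\ref{tau_def}). The \emph{levels} are~$k=0,q,2q,\ldots,h.$

For each level~$k,$ cut time into consecutive blocks of length~$\tau_k.$ These partitions are nested, since the~$\tau_k$ are increasing powers of two. On each block of level~$k$ we perform a comparison at resolution~$d_k.$ The levels~$k\leq r$ are handled together by Lemma~\ref{lem_direct}. Each level~$k>r$ has its own register from Lemma~\ref{lem_scan}, and all these registers are fed by the same packets.

Set~$Y_0=0.$ After reading a sample, process the blocks that have just ended, from the lowest level upwards. A block of level~$k$ with nonzero verdict \emph{moves} the estimate by~$d_k$ times the verdict, unless the block has been marked void or the move would leave~$[0,1].$ A move marks as void the current blocks of all higher levels, including any that are waiting to be processed at this time. A higher level can move only at the end of a block of level~$k,$ after that block has been processed. Hence~$Y_{j-1}$ is constant over every block that is not void.

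The marks take one bit per level, so the number of states is at most
\begin{equation}\label{count}
\left(\frac{2^h}\lambda+1\right)\cdot6\lambda2^r\cdot16^{r/q+1}\cdot(CL^3)^{(h-r)/q}.
\end{equation}
At most~$2t$ comparisons are completed. They are thus all correct with probability at least~$1-12\delta^4/t^2\geq1-\delta,$ and we assume this from now on. By~(\ref{correct}), no move is suppressed for leaving~$[0,1].$

\medskip\noindent\emph{Step 2}: We show that for all~$n\leq j\leq t$ and every level~$k,$
\begin{equation}\label{level_est}
n\geq8Q\tau_k\quad\Longrightarrow\quad|Y_j-\mu_j|\leq D_j(n)+5d_k.
\end{equation}
Let~$s:=j-n$ and let~$J$ be the smallest interval containing~$\mu_{s+1},\ldots,\mu_j.$ Call a block \emph{new} if it lies in~$\{s+1,\ldots,j\}$ and \emph{old} if it contains both~$s$ and~$s+1.$ Each level has at most one old block. Writing~$y$ for the current estimate, define
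\[
\Phi:=\dist(y,J)+\sum d_i,
\]
where the sum is over the levels~$i$ that have an old block not yet processed.

Between times~$s$ and~$j$ the quantity~$\Phi$ never increases. Indeed, processing an old block of level~$i$ moves~$y$ by at most~$d_i$ and removes~$d_i$ from the sum. By~(\ref{correct}), an upward move made by a new block ends at or below the upper end of~$J,$ and a downward move ends at or above its lower end. Such a move cannot increase~$\dist(y,J).$

Suppose now that~$\Phi>5d_k$ at the start of a new block~$B$ of level~$k.$ The old blocks of levels at most~$k$ have been processed by then, so the sum in~$\Phi$ is at most~$d_k$ and~$\dist(y,J)>4d_k.$ Some level~$i\leq k$ must therefore move during~$B$: if no lower level does, then~$B$ is not void and its verdict is nonzero by~(\ref{correct}). The first such move comes from a new block. By~(\ref{correct}) it is directed towards~$J$ and does not pass the far end of~$J.$ It thus reduces~$\Phi$ by~$\min\{d_i,\dist(y,J)\}\geq d_k.$

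At time~$s$ we have~$\Phi\leq1+2d_0\leq5d_0.$ Once~$\Phi\leq5d_{k-q}=5Qd_k,$ at most~$5Q$ further new blocks of level~$k$ bring it down to at most~$5d_k.$ Including the wait for the first of these blocks, this takes at most~$6Q\tau_k$ times. Summing over the levels up to~$k,$ we get~$\Phi\leq5d_k$ within~$6Q\cdot\frac43\tau_k=8Q\tau_k$ times after~$s.$ Every point of~$J$ is within~$D_j(n)$ of~$\mu_j,$ and so~(\ref{level_est}) follows.

\medskip\noindent\emph{Step 3}: For part~$(a)$ we may assume~$L\leq t,$ since otherwise a constant estimate satisfies~(\ref{oracle}). Take~$\lambda=\lceil3\sqrt L\rceil$ and let~$r=h$ be the largest multiple of~$q$ with~$4^h\leq t.$ Then~(\ref{count}) equals
\[
96\left(4^h+\lambda2^h\right)\left(4^h\right)^{2/q}\leq480\,t^{1+2/q}.
\]
If~$n<8Q,$ the bound in~(\ref{oracle}) for this~$n$ is at least~$1$ and holds trivially. Otherwise let~$k$ be the largest level with~$8Q4^k\leq n.$ Then~$8Q4^{k+q}>n,$ by maximality if~$k<h$ and because~$4^{h+q}>t$ if~$k=h.$ Hence~$d_k\leq\lambda\sqrt{8Q^3/n},$ and~(\ref{level_est}) gives~(\ref{oracle}).

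For part~$(b)$ take~$\lambda=\Lambda$ and~$q=\lceil\sqrt{L\log L}\rceil.$ Let~$h$ and~$r$ be the largest multiples of~$q$ with~$2^h\leq1/\epsilon$ and~$2^r\leq\min\{S\epsilon,1/\epsilon\}.$ Then~$4^h\leq t,$ so~$h\leq L,$ and~(\ref{count}) is at most
\[
12\Lambda S\,(CL^3)^{L/q+1}\leq KS.
\]
Again the case~$n<8Q$ is trivial. Otherwise let~$k$ be the largest level with~$8Q\tau_k\leq n.$ There are three cases.
\begin{itemize}
\item If~$k=h,$ then~$2^{-k}\leq Q\epsilon.$
\item If~$k<r,$ then~$8Q4^{k+q}>n$ and so~$2^{-k}\leq\sqrt{8Q^3/n}.$
\item If~$r\leq k<h,$ then~$2^{r+q}\leq1/\epsilon,$ so the choice of~$r$ forces~$2^{r+q}>S\epsilon.$ Also~$8Q\cdot8^{k+q}/2^r>n.$ Together these give~$2^{-k}\leq\left(8Q^5/(nS\epsilon)\right)^{1/3}.$
\end{itemize}
In each case~$5d_k\leq15\Lambda Q^2\varphi(n)\leq K\varphi(n),$ and~(\ref{level_est}) gives~(\ref{profile}).\qed

\end{document}
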